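\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\biboptions{numbers,sort&compress}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}

\title{\textbf{Stability of Function-Preserving Neural Network Operators with Vanishing Structure Functions, with an Application to Modulated Signals}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Function-preserving neural network operators divide their samples by a structure function $g$, which is assumed to be strictly positive. We determine how fast $g$ can vanish at an irrational point if the operators are to remain uniformly bounded. We work on a box in $\mathbb R^n$, with a strictly increasing sigmoid of the standard type, its kernel $\varrho_\rho$, and deformations of size at most $C_a/m$. Let $g$ be continuous with finitely many rational zeros, and let it vanish to logarithmic order $\gamma$ at an interior point outside $\mathbb Q^n$. We prove that the upper limit of the operator norms is at least
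\[
1+\varrho_\rho(C_a)^n\,(\varphi_n^{\gamma}-1),
\]
where $\varphi_n>1$ solves $x^{n+1}=x+1$. In one variable this is the golden ratio. If $n=1$ or $C_a=0$, the bound is attained for every $\gamma\in(0,\infty)$. The proof rests on a sharp growth theorem for rational approximation in $\mathbb R^n$. As an application, we treat sinusoidal envelopes with the logistic and hyperbolic tangent sigmoids. For almost every frequency, we find the leading constant in the least logarithmic deformation that restores stability.
\end{abstract}

\begin{keyword}
Sigmoidal function\sep Neural network operators\sep Function preservation\sep Weights with zeros\sep Diophantine approximation.

\MSC[2020] 41A35\sep 41A36\sep 41A44\sep 11J13.
\end{keyword}
\end{frontmatter}

\section{Introduction}

\emph{Neural network operators} (NNOs) build a network directly from samples of a function. They originate with Cardaliaguet and Euvrard~\cite{CE}, and Anastassiou~\cite{An} obtained rates of convergence. Costarelli and Spigler~\cite{CS1,CS2} treated general sigmoidal functions in one and several variables. Shape preservation and iterates were studied recently by Acu and Ra\c{s}a~\cite{AR}.

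Bernstein-type operators can be modified to fix non-polynomial functions; see, e.g., \cite{ACG}. In this spirit, Saini~\cite{Sa} introduced on $\mathcal D=[c,d]$ the \emph{function-preserving} NNOs
\begin{equation}\label{eq:source}
T_m^{(g)}(f;v)=g(v)\,
\frac{\sum_{j/m\in\mathcal D}\varrho_\rho(ma_m(v)-j)\,f(j/m)/g(j/m)}
{\sum_{j/m\in\mathcal D}\varrho_\rho(ma_m(v)-j)} .
\end{equation}
Here $\varrho_\rho$ is the kernel of a sigmoid $\rho$, and the deformations $a_m$ satisfy $m\|a_m-\mathrm{Id}\|_\infty\le C_a$. For continuous $g>0$, it is shown in \cite{Sa} that these operators fix $g$, have norm at most $\max g/\min g$, and converge uniformly.

The envelope of a modulated signal, however, often has zeros. In the application given in \cite{Sa}, the envelope $\sin 2\pi v$ is replaced by $|\sin2\pi v|+0.2$ to avoid instability, and so it is no longer preserved. This raises the following question.

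\begin{quote}
\emph{Can the structure function vanish, and how fast, if the operators are to remain uniformly bounded?}
\end{quote}

This is a weighted approximation problem for $f/g$, with a weight that has an interior zero. For Bernstein polynomials, the sampling of unbounded functions, and the role played by the arithmetic of the singularity, go back to Chlodovsky~\cite{Ch}; see also \cite{Lo}. Della Vecchia, Mastroianni and Szabados~\cite{DMS} treated the weights $|v-z|^\alpha$ by modifying the operator near $z$; see also Lu and Zhang~\cite{LZ}. We keep every sample at which division by $g$ is possible, and ask which zeros the operator itself tolerates. We know of no earlier sharp result on this question.

We work in $n$ variables. Suppose that $g$ has finitely many rational zeros, and that it has an interior zero $z\notin\mathbb Q^n$ of logarithmic order $\gamma$. The model is $|g(v)|\asymp(\log(1/|v-z|))^{-\gamma}$. Theorem~\ref{thm:main} states that
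\begin{equation}\label{eq:intro}
\limsup_{m\to\infty}\|T_m^{(g)}\|\ \ge\ 1+\varrho_\rho(C_a)^n(\varphi_n^\gamma-1),
\qquad \varphi_n^{\,n+1}=\varphi_n+1,\quad\varphi_n>1 .
\end{equation}
Thus $\varphi_1$ is the golden ratio and $\varphi_2$ is the plastic number. In particular, the norms are unbounded whenever such a $g$ is H\"older continuous.

When $n=1$ or $C_a=0$, equality holds for a suitable $g$ and suitable deformations, for every $\gamma\in(0,\infty)$ (Theorem~\ref{thm:sharp}). This covers the operators \eqref{eq:source}, and shows that strict positivity is not necessary for stability. The extremal zeros are exceptional: at almost every $z$, the number $\varphi_n$ can be replaced by the larger number $1+1/n$. Section~\ref{sec:app} treats simple zeros in one variable and exponentially decaying kernels. There we determine, up to constants, the least norm that a deformation of a given size can achieve.

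The number $\varphi_n$ comes from the distance $\psi_z(Q)$ between $z$ and the rational points of denominator at most $Q$. The distribution of this distance for random $z$ was studied by Kargaev and Zhigljavsky~\cite{KZ} and by Marklof~\cite{Ma}. We need a statement for every irrational $z$. We prove that the iterates of $Q\mapsto1/\psi_z(Q)$ grow at least like $\exp((\varphi_n-o(1))^k)$, and that $\varphi_n$ is optimal (Theorem~\ref{thm:growth} and Lemma~\ref{lem:point}).

The proof starts from a variant of Khintchine's flatness theorem. We obtain it by Poisson summation with a sign-changing Gaussian test function, a method familiar from Banaszczyk~\cite{Ba} and Cohn and Elkies~\cite{CoE}. The extremal points come from a recurrence of Jacobi--Perron type. For $n=1$ they resemble Davison's continued fraction~\cite{Da}. Fibonacci growth of logarithmic heights also underlies Roy's extremal numbers~\cite{Ro}, which solve a different problem.

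\section{Preliminaries}

Let $\mathcal D=\prod_{i=1}^n[c_i,d_i]$ with $c_i<d_i$, and give $C(\mathcal D)$ the supremum norm. On $\mathbb R^n$, $|x|$ is the maximum norm and $\|x\|_2$ is the Euclidean norm. A point is \emph{irrational} if it is not in $\mathbb Q^n$. We write $X\asymp Y$ if each of $X,Y$ is at most a constant multiple of the other.

The sigmoid $\rho$ satisfies the following conditions throughout:
\begin{enumerate}
\item[(P1)] $\rho(-v)=1-\rho(v)$;
\item[(P2)] $\rho\in C^2(\mathbb R)$ is strictly increasing, and concave on $[0,\infty)$;
\item[(P3)] $\rho(v)=\mathcal O(|v|^{-1-\beta})$ as $v\to-\infty$, for some $\beta>1$.
\end{enumerate}
These are the conditions of \cite{Sa}, with monotonicity understood strictly. Put
\[
\varrho_\rho(v)=\tfrac12[\rho(v+1)-\rho(v-1)],\qquad
\Psi(x)=\prod_{i=1}^n\varrho_\rho(x_i).
\]
The next facts are standard; cf.\ \cite{CS1,CS2}.

\begin{lemma}\label{lem:kernel}
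\begin{enumerate}
\item[(i)] $\varrho_\rho$ is continuous, positive, even, and non-increasing on $[0,\infty)$. Hence $\varrho_\rho(|x|)^n\le\Psi(x)\le\varrho_\rho(0)^n$.
\item[(ii)] $\sum_{j\in\mathbb Z^n}\Psi(x-j)=1$ for all $x\in\mathbb R^n$.
\item[(iii)] The quantity
\[
\tau(R):=\sup_{x\in\mathbb R^n}\sum_{|x-j|>R}(1+|x-j|)\Psi(x-j)
\]
is finite for $R\ge0$ and tends to $0$ as $R\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Positivity follows from strict monotonicity. The rest of (i) holds because $\rho'$ is even and non-increasing on $[0,\infty)$. The sum in (ii) telescopes in each variable. For (iii), use (P3), $\varrho_\rho(v)\le\rho(1-|v|)$ and $1+|x|\le\prod_i(1+|x_i|)$.
\end{proof}

\begin{definition}
For irrational $z\in\mathbb R^n$ and real $Q\ge1$, let
\[
\psi(Q)=\psi_z(Q):=\min\{|z-p/q|:\ p\in\mathbb Z^n,\ q\in\mathbb N,\ 1\le q\le Q\}>0 .
\]
We call $z$ \emph{typical} if $\log(1/\psi(Q))/\log Q\to1+1/n$ as $Q\to\infty$.
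\end{definition}

\begin{lemma}\label{lem:typical}
Almost every $z\in\mathbb R^n$ is typical. For $n=1$, so is every algebraic irrational.
\end{lemma}

\begin{proof}
By the Borel--Cantelli lemma and Roth's theorem, respectively (see \cite{Sc}), these points satisfy, for every $\varepsilon>0$,
\begin{equation}\label{eq:roth}
|qz-p|\ge c_\varepsilon q^{-1/n-\varepsilon}\qquad(q\ge1,\ p\in\mathbb Z^n)
\end{equation}
with $c_\varepsilon>0$. Hence $\psi(Q)\ge c_\varepsilon Q^{-1-1/n-\varepsilon}$. Dirichlet's theorem gives $1\le q\le Q$ and $p$ with $|qz-p|\le Q^{-1/n}$. By \eqref{eq:roth}, $q\ge c_\varepsilon'Q^{1/(1+n\varepsilon)}$, so $\psi(Q)=\mathcal O(Q^{-1/n-1/(1+n\varepsilon)})$.
\end{proof}

If $z$ is far from the rational points of small denominator, then some integer linear form takes a small but \emph{nonzero} value at $z$.

\begin{lemma}\label{lem:dual}
There is $C_1=C_1(n)\ge1$ with the following property. If $z$ is irrational, $Q\ge1$ and $0<\delta\le\psi_z(Q)$, then there are $u\in\mathbb Z^n$ and $\xi\in u\cdot z+\mathbb Z$ such that
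\[
\frac1{C_1Q}\le|\xi|\le\frac{C_1}{Q},\qquad |u|\le\frac{C_1}{Q\delta}.
\]
Moreover, $Q\psi_z(Q)\to0$ as $Q\to\infty$.
\end{lemma}

\begin{proof}
On $\mathbb R\times\mathbb R^n$ consider
\[
W(x,y)=\Big(x^2-\frac{x^6}{81}-\frac{\|y\|_2^2}{4n}\Big)e^{-(x^2+\|y\|_2^2)/2}
\]
and the lattice of points
\[
(x,y)=\Big(\frac{3q}{Q},\ \frac{6\sqrt n\,(p-qz)}{Q\delta}\Big),\qquad(q,p)\in\mathbb Z\times\mathbb Z^n .
\]
If $W(x,y)>0$, then $0<|x|<3$ and $\|y\|_2<2\sqrt n\,|x|$. At a lattice point this means $0<|q|<Q$ and $\|p/q-z\|_2<\delta$, which is impossible. Thus $W\le0$ on the lattice.

With the Fourier kernel $e^{-i(xs+y\cdot t)}$, the transform of $W$ is a positive constant times $P(s,t)e^{-(s^2+\|t\|_2^2)/2}$, where
\[
P(s,t)=\frac34-s^2+\frac{s^6-15s^4+45s^2-15}{81}+\frac{\|t\|_2^2}{4n}.
\]
For $|s|\le1/2$ we have $P\ge\frac12-\frac{15}{81}>0$. Also, $P>0$ outside a bounded set that depends only on $n$. The dual lattice, multiplied by $2\pi$, consists of the points
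\[
(s,t)=\Big(\frac{2\pi Q\xi}{3},\ \frac{\pi Q\delta u}{3\sqrt n}\Big),\qquad u\in\mathbb Z^n,\quad\xi\in u\cdot z+\mathbb Z .
\]
By Poisson summation, the sum of $\widehat W$ over these points is at most $0$. Since $\widehat W(0)>0$, we have $P<0$ at one of them. This gives the three inequalities.

Finally, suppose that $Q\psi(Q)\ge\varepsilon>0$ for arbitrarily large $Q$. Taking $\delta=\psi(Q)$, we find nonzero numbers $\xi\to0$ in the finitely many sets $u\cdot z+\mathbb Z$ with $|u|\le C_1/\varepsilon$. This is impossible.
\end{proof}

\section{Function-Preserving Operators with Vanishing Structure Functions}

From now on, $g\in C(\mathcal D)$ is a real function with zero set $Z$, and \emph{we assume that $Z\cap\mathbb Q^n$ is finite}. The function $g$ may change sign. A \emph{deformation} is a continuous map $a_m:\mathcal D\to\mathcal D$. Given $C_a\ge0$, a sequence of deformations is \emph{$C_a$-admissible} if $m\|a_m-\mathrm{Id}\|_\infty\le C_a$ for all $m$.

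\begin{definition}\label{def:T}
Let $J_m=\{j\in\mathbb Z^n:\ j/m\in\mathcal D\setminus Z\}$. For large $m$, define
\[
T_m^{(g)}(f;v)=g(v)\sum_{j\in J_m}w_{m,j}(v)\frac{f(j/m)}{g(j/m)},\qquad
w_{m,j}(v)=\frac{\Psi(ma_m(v)-j)}{\sum_{i\in J_m}\Psi(ma_m(v)-i)} .
\]
Put $K=\limsup_m\|T_m^{(g)}\|$, with the operator norm of $C(\mathcal D)$. The operators are \emph{stable} if $K<\infty$.
\end{definition}

If $n=1$ and $g$ has no rational zero, this is exactly \eqref{eq:source}. In all cases $T_m^{(g)}g=g$, so $K\ge1$.

For large $m$, every point of $m\mathcal D$ is within distance $2$ of two adjacent integer points of $m\mathcal D$. At least one of them is in $J_m$, since $Z\cap\mathbb Q^n$ is finite. Lemma~\ref{lem:kernel} therefore gives
\begin{equation}\label{eq:weights}
\Psi(ma_m(v)-j)\le w_{m,j}(v)\le\varrho_\rho(2)^{-n}\Psi(ma_m(v)-j).
\end{equation}
Every $T_m^{(g)}f$ vanishes on $Z$. Convergence to $f$ is thus possible only in
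\[
C_Z(\mathcal D)=\{f\in C(\mathcal D):\ f|_Z=0\}.
\]
The samples of a function in the unit ball of $C_Z(\mathcal D)$ can be any numbers in $[-1,1]$. Hence the operator has the same norm on $C_Z(\mathcal D)$ and on $C(\mathcal D)$, namely
\begin{equation}\label{eq:norm}
\|T_m^{(g)}\|=\max_{v\in\mathcal D}\sum_{j\in J_m}w_{m,j}(v)\frac{|g(v)|}{|g(j/m)|}.
\end{equation}
We begin by recording that stability is equivalent to convergence.

\begin{theorem}\label{thm:conv}
Suppose that $\|a_m-\mathrm{Id}\|_\infty\to0$. Then $T_m^{(g)}f\to f$ uniformly for every $f\in C_Z(\mathcal D)$ if and only if the operators are stable.
\end{theorem}

\begin{proof}
Necessity follows from the uniform boundedness principle. For sufficiency, let $h\in C(\mathcal D)$ have modulus of continuity $\omega(h,\cdot)$. By \eqref{eq:weights}, for each $R>0$,
\[
\|T_m^{(g)}(gh)-gh\|_\infty\le\|g\|_\infty\Big[\omega\Big(h,\|a_m-\mathrm{Id}\|_\infty+\frac Rm\Big)+\frac{2\|h\|_\infty\tau(R)}{\varrho_\rho(2)^{n}}\Big].
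\]
Thus $T_m^{(g)}(gh)\to gh$. The products $gh$ are dense in $C_Z(\mathcal D)$, because $fg^2/(g^2+\varepsilon)\to f$ uniformly as $\varepsilon\downarrow0$ for $f\in C_Z(\mathcal D)$.
\end{proof}

Next we prove the arithmetic theorem on which the lower bound rests.

\begin{theorem}\label{thm:growth}
Let $z\in\mathbb R^n$ be irrational and let $C_0\ge1$. Suppose that $1\le Q_k\to\infty$ and
\[
\psi_z(Q_k)\ge\frac1{C_0Q_{k+1}}\qquad(k\ge0).
\]
Then $\liminf_{k\to\infty}(\log Q_k)^{1/k}\ge\varphi_n$.
\end{theorem}

\begin{proof}
Put $\eta_i=\log(Q_{i+1}/Q_i)$. Since $Q\psi(Q)\to0$, we have $\eta_i\to\infty$. After discarding finitely many terms, we may assume that $\eta_i\ge1$ for all $i\ge0$. With $C=C_0C_1$, Lemma~\ref{lem:dual} gives $u_i\in\mathbb Z^n$ and $\xi_i\in u_i\cdot z+\mathbb Z$ such that
\[
\frac1{CQ_i}\le|\xi_i|\le\frac C{Q_i},\qquad|u_i|\le Ce^{\eta_i}.
\]
Fix $k\ge1$ and put $\varepsilon=1/(4C^2)$.

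\medskip\noindent\textbf{(i) Absence of small relations.}
Suppose that $\sum_{i=1}^kl_iu_i=0$ with integers $|l_i|\le\varepsilon e^{\eta_{i-1}}$. We claim that all $l_i$ vanish. We have $|l_i\xi_i|\le\varepsilon C/Q_{i-1}$ and $Q_{i+1}\ge2Q_i$, so
\begin{equation}\label{eq:tail}
\sum_{i=r+1}^k|l_i\xi_i|\le\frac{2\varepsilon C}{Q_r}=\frac1{2CQ_r}\qquad(0\le r\le k).
\end{equation}
The relation shows that $\sum_il_i\xi_i$ is an integer. By \eqref{eq:tail} with $r=0$, this integer is $0$. If $l_r$ were the first nonzero coefficient, then $|l_r\xi_r|\ge1/(CQ_r)$ would exceed the sum in \eqref{eq:tail}. This proves the claim.

\medskip\noindent\textbf{(ii) Counting at each scale.}
For $t>0$, let
\[
x_i(t)=\min\{\eta_{i-1},(t-\eta_i)_+\},\qquad
\nu(t)=\#\{1\le i\le k:\ \eta_i<t\}.
\]
Consider the integer tuples $(l_1,\dots,l_k)$ with $0\le l_i\le\varepsilon e^{x_i(t)}$. If $\eta_i\ge t$, then $x_i(t)=0$ and $l_i=0$. Otherwise there are at least $\varepsilon e^{x_i(t)}$ choices for $l_i$, and each satisfies
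\[
|l_iu_i|\le\varepsilon Ce^{x_i(t)+\eta_i}\le e^t .
\]
By (i), distinct tuples give distinct points $\sum_il_iu_i\in\mathbb Z^n$. Therefore
\[
\varepsilon^{\nu(t)}\exp\Big(\sum_{i=1}^kx_i(t)\Big)\le(2\nu(t)e^t+1)^n\le(3^{\nu(t)}e^t)^n .
\]
With $C'=\log(3^n/\varepsilon)$, this reads
\begin{equation}\label{eq:count}
\sum_{i=1}^kx_i(t)\le nt+C'\nu(t).
\end{equation}

\medskip\noindent\textbf{(iii) Averaging over the scales.}
The number $x_i(t)$ is the length of $[0,t]\cap[\eta_i,\eta_i+\eta_{i-1}]$. Since $\eta_i\ge1$, Fubini's theorem gives
\[
\int_1^\infty x_i(t)\frac{dt}{t^2}=\log\Big(1+\frac{\eta_{i-1}}{\eta_i}\Big),\qquad
\int_1^\infty\nu(t)\frac{dt}{t^2}=\sum_{i=1}^k\frac1{\eta_i}.
\]
Let $U=\log Q_{k+1}\ge\eta_0+\dots+\eta_k$. Use \eqref{eq:count} on $[1,U]$, and the bound $\sum_ix_i(t)\le U$ on $[U,\infty)$. As $\eta_i\to\infty$, we obtain
\[
\sum_{i=1}^k\log\Big(1+\frac{\eta_{i-1}}{\eta_i}\Big)\le n\log U+1+C'\sum_{i=1}^k\frac1{\eta_i}=n\log U+o(k).
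\]
The function $y\mapsto\log(1+e^y)$ is convex. By Jensen's inequality, the left side is at least
\[
k\log\big(1+(\eta_0/\eta_k)^{1/k}\big)\ge k\log(1+U^{-1/k}).
\]
Hence $\theta_k=(\log Q_{k+1})^{1/k}$ satisfies
\[
n\log\theta_k-\log(1+1/\theta_k)\ge-o(1).
\]
The left side is a strictly increasing function of $\theta_k$ that vanishes at $\varphi_n$. Thus $\liminf_k\theta_k\ge\varphi_n$, and the theorem follows.
\end{proof}

\begin{definition}
For $z\in Z$ in the interior of $\mathcal D$ and small $r\ge0$, put $M(r)=\max_{|v-z|\le r}|g(v)|$. The \emph{logarithmic order} of the zero $z$ is
\[
\gamma(g,z)=\limsup_{r\downarrow0}\frac{\log(1/M(r))}{\log\log(1/r)}\in[0,\infty].
\]
\end{definition}

The function $M$ is continuous and non-decreasing, and $M(0)=0$. It is positive for $r>0$, because $Z\cap\mathbb Q^n$ is finite. The main estimate does not require $g$ to be monotone near $z$, or $z$ to be an isolated zero.

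\begin{theorem}\label{thm:main}
Let $g\in C(\mathcal D)$ have finitely many rational zeros. Let $z$ be an irrational zero in the interior of $\mathcal D$, and put $\gamma=\gamma(g,z)$. Then, for every $C_a$-admissible sequence of deformations,
\begin{equation}\label{eq:main}
\limsup_{m\to\infty}\|T_m^{(g)}\|\ge1+\varrho_\rho(C_a)^n(\varphi_n^\gamma-1).
\end{equation}
If $\gamma=\infty$, the right side is $\infty$.
\end{theorem}

\begin{proof}
We may assume $K<\infty$. Fix
\begin{equation}\label{eq:A}
A>1+(K-1)\varrho_\rho(C_a)^{-n}.
\end{equation}
Then $A>1$, and it suffices to prove $\varphi_n^\gamma\le A$.

Let $Q$ be large, and let $p/q$, with $q\le Q$, attain $\psi(Q)$. Given $0<r\le1/Q$, choose a multiple $m$ of $q$ in $[1/r,2/r]$ and put $j_0=mp/q$. A neighbourhood of $z$ is free of rational zeros, so $j_0\in J_m$. Also,
\begin{equation}\label{eq:node}
|g(j_0/m)|\le M(\psi(Q)),\qquad
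|ma_m(v)-j_0|\le C_a+\frac2r\big(|v-z|+\psi(Q)\big).
\end{equation}
Note that $m\ge Q$.

\medskip\noindent\textbf{(i) A rough bound.}
Take $r=1/Q$, and choose $v$ with $|v-z|\le r$ and $|g(v)|=M(r)$. For large $Q$ we have $\psi(Q)\le r$ and $\|T_m^{(g)}\|\le K+1$. Keep only the term $j_0$ in \eqref{eq:norm}. By \eqref{eq:weights} and \eqref{eq:node},
\begin{equation}\label{eq:rough}
M(1/Q)\le B\,M(\psi(Q)),\qquad B:=(K+1)\varrho_\rho(C_a+4)^{-n}.
\end{equation}

\medskip\noindent\textbf{(ii) The sharp bound.}
By \eqref{eq:A} and Lemma~\ref{lem:kernel}, we can fix a small $\varepsilon>0$ and a large $R>C_a+3$ such that
\begin{equation}\label{eq:choice}
\varrho_\rho(C_a+4/R)^n(A-1)+\frac{1-\tau(R-C_a-3)}{1+\varepsilon}>K+\varepsilon .
\end{equation}
Choose an integer $L$ with $(1+\varepsilon)^L>B$, and put $C_0=R^{2L}$. We claim that, for all large $Q$,
\begin{equation}\label{eq:step}
M\big(1/(C_0Q)\big)<A\,M(\psi(Q)).
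\end{equation}

For large $Q$, Lemma~\ref{lem:dual} gives $\psi(Q)\le1/(C_0Q)$. By \eqref{eq:rough}, the product of the $L$ ratios
\[
M(R^{-2l}/Q)\big/M(R^{-2l-2}/Q),\qquad0\le l<L,
\]
is at most $B$. So one of them is at most $1+\varepsilon$. For this $l$, take $r=R^{-2l-1}/Q$, with $m$ and $j_0$ as above. Then
\[
M(Rr)\le(1+\varepsilon)M(r/R),\qquad\psi(Q)\le1/(C_0Q)\le r/R .
\]
Choose $v$ with $|v-z|\le r/R$ and $|g(v)|=M(r/R)$. Put
\[
x=ma_m(v)-j_0,\qquad X=M(r/R)/M(\psi(Q))\ge1.
\]
By \eqref{eq:node}, $|x|\le C_a+4/R$. If $i\in\mathbb Z^n$ and $|i|\le R-1$, then $(j_0+i)/m$ is within distance $Rr\le1/Q$ of $z$. Hence $j_0+i\in J_m$ and $|g((j_0+i)/m)|\le(1+\varepsilon)|g(v)|$. For large $Q$, \eqref{eq:weights} and \eqref{eq:norm} now yield
\begin{align*}
K+\varepsilon&\ge\Psi(x)X+\frac1{1+\varepsilon}\sum_{0<|i|\le R-1}\Psi(x-i)\\
&\ge\Psi(x)(X-1)+\frac1{1+\varepsilon}\sum_{|i|\le R-1}\Psi(x-i)\\
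&\ge\varrho_\rho(C_a+4/R)^n(X-1)+\frac{1-\tau(R-C_a-3)}{1+\varepsilon}.
\end{align*}
Comparison with \eqref{eq:choice} gives $X<A$, which implies \eqref{eq:step}.

\medskip\noindent\textbf{(iii) Iteration.}
For large $k$, choose $r_k$ with $M(r_k)=A^{-k}$. Then $r_k\downarrow0$. Put $Q_k=1/(C_0r_k)$. By \eqref{eq:step}, $M(\psi(Q_k))>A^{-k-1}=M(r_{k+1})$, so
\begin{equation}\label{eq:chain}
\psi(Q_k)>r_{k+1}=\frac1{C_0Q_{k+1}}.
\end{equation}
Theorem~\ref{thm:growth} gives $\log\log Q_k\ge(k-o(k))\log\varphi_n$. For $r_{k+1}\le r\le r_k$, it follows that
\[
\frac{\log(1/M(r))}{\log\log(1/r)}\le\frac{(k+1)\log A}{\log\log Q_k}\le\frac{\log A}{\log\varphi_n}+o(1).
\]
Hence $\varphi_n^\gamma\le A$, as required.
\end{proof}

\begin{corollary}
In Theorem~\ref{thm:main}, suppose that $|g(v)|\le C|v-z|^\alpha$ for some $\alpha>0$. Then there is $f\in C_Z(\mathcal D)$ for which $\|T_m^{(g)}f\|_\infty$ is unbounded.
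\end{corollary}

\begin{proof}
Here $\gamma=\infty$. Apply the uniform boundedness principle.
\end{proof}

\begin{corollary}\label{cor:typical}
If the zero $z$ in Theorem~\ref{thm:main} is typical, then \eqref{eq:main} holds with $1+1/n$ in place of $\varphi_n$.
\end{corollary}

\begin{proof}
Now \eqref{eq:chain} gives $\log Q_{k+1}\ge(1+1/n-o(1))\log Q_k$. Use this in place of Theorem~\ref{thm:growth}.
\end{proof}

\section{Extremal Examples}

We show that both lower bounds are attained when $n=1$ or $C_a=0$.

\subsection{Radial Structure Functions}

Let $S:\mathbb R\to\mathbb R$ be continuous and piecewise $C^1$, with
\begin{equation}\label{eq:S}
0\le S'\le1,\qquad\text{and}\qquad S'(t)\to0,\quad S(t)\to\infty\quad\text{as }t\to\infty .
\end{equation}
Put $G(r)=\exp(-S(\log(1/r)))$ for $r>0$, and $G(0)=0$. Then $G$ is continuous and non-decreasing, and it has two further properties:
\begin{enumerate}
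\item[(a)] $G(br)\le b\,G(r)$ for $b\ge1$;
\item[(b)] for fixed $\varepsilon,R>0$, $G(r+R/m)/G(r)\to1$ as $m\to\infty$, uniformly for $r\ge\varepsilon/m$.
\end{enumerate}
Property (a) follows from $S'\le1$. The ratio in (b) is at most $1+R/\sqrt m$ if $r\ge m^{-1/2}$, by (a). Otherwise it is at most $(1+R/\varepsilon)^{o(1)}$, since $S'\to0$.

\begin{lemma}\label{lem:upper}
Suppose that $n=1$ or $C_a=0$. Let $z$ be an irrational interior point of $\mathcal D$, let $A\ge1$, and assume
\begin{equation}\label{eq:GA}
\limsup_{Q\to\infty}\frac{G(1/Q)}{G(\psi_z(Q))}\le A .
\end{equation}
Then, for $g(v)=G(|v-z|)$, some $C_a$-admissible deformations give
\[
K\le1+\varrho_\rho(C_a)^n(A-1).
\]
\end{lemma}

\begin{proof}
If $C_a=0$, take $a_m=\mathrm{Id}$. If $n=1$, let $a_m(v)$ be the point of $\mathcal D$ nearest to
\[
v+\frac{C_a}m\,\operatorname{sgn}(v-z)\min\Big\{1,\frac{|v-z|}{\psi(m)}\Big\}.
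\]
These deformations are $C_a$-admissible. The sum in \eqref{eq:norm} equals $1+\sum_jE_j$, where
\[
E_j=w_{m,j}(v)\Big(\frac{g(v)}{g(j/m)}-1\Big).
\]
Fix $0<\varepsilon<1/2$ and $R>C_a+1$. All estimates below are uniform in $v$. The terms $o(1)$ refer to $m\to\infty$, and the constants in $\mathcal O(\cdot)$ do not depend on $m$ or $R$.

\medskip\noindent\textbf{(i) The nodes with $|j-mz|\ge\varepsilon$.}
By (a), $g(v)/g(j/m)\le1+|mv-j|/\varepsilon$. By (b), this ratio is at most $1+o(1)$ when $|mv-j|\le R$. By \eqref{eq:weights}, these nodes contribute at most $o(1)+\mathcal O(\tau(R-C_a))$ to $\sum_jE_j$.

\medskip\noindent\textbf{(ii) A node with $|j-mz|<\varepsilon$.}
There is at most one such node. Since $|j/m-z|\ge\psi(m)$, condition \eqref{eq:GA} gives
\[
\frac{g(v)}{g(j/m)}\le(A+o(1))\frac{G(|v-z|)}{G(1/m)} .
\]
If $m|v-z|>R$, the right side is $\mathcal O(m|v-z|)$ by (a). The numbers $m|v-z|$ and $|ma_m(v)-j|$ differ by at most $C_a+1$. Hence $E_j\le\mathcal O(\tau(R-C_a-1))$.

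Now let $m|v-z|\le R$. By (b), the ratio is at most $A+o(1)$. The denominator of $w_{m,j}(v)$ is $1-o(1)$, since $z$ is an interior point and $g$ has no rational zero. Thus
\[
E_j\le(A-1)\Psi(ma_m(v)-j)+o(1).
\]
If $C_a=0$, use $\Psi\le\varrho_\rho(0)^n$. If $n=1$ and $|v-z|\le\psi(m)$, then $g(v)\le g(j/m)$ and $E_j\le0$. If $n=1$ and $|v-z|>\psi(m)$, then $m|a_m(v)-z|\ge C_a$ for large $m$, so $|ma_m(v)-j|\ge C_a-\varepsilon$. In each case,
\[
E_j\le(A-1)\varrho_\rho\big((C_a-\varepsilon)_+\big)^n+o(1).
\]
Let $m\to\infty$, then $R\to\infty$, and finally $\varepsilon\to0$.
\end{proof}

\subsection{An Extremal Zero}

The next lemma shows in particular that $\varphi_n$ is optimal in Theorem~\ref{thm:growth}, in every dimension.

\begin{lemma}\label{lem:point}
There are an irrational interior point $z$ of $\mathcal D$, an increasing sequence $Q_k$, and numbers $\delta_k>0$ such that $Q_{k+1}\delta_k\to\infty$ and, for large $k$,
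\[
\psi_z(Q_k)\ge\delta_k,\qquad\log Q_k\asymp\varphi_n^k .
\]
\end{lemma}

\begin{proof}
Write $\varphi=\varphi_n$. Define positive integers by
\[
h_0=\dots=h_n=2,\qquad b_k=(k+1)h_k,\qquad h_{k+n+1}=h_k+b_kh_{k+1}.
\]
Then $h_kh_{k+1}\le h_{k+n+1}\le(k+2)h_kh_{k+1}$. So $y_k=\varphi^{-k}\log h_k$ satisfies
\[
y_{k+n+1}=\varphi^{-n-1}y_k+\varphi^{-n}y_{k+1}+e_k,\qquad0\le e_k\le\varphi^{-k}\log(k+2).
\]
The two coefficients add up to $1$, and $\sum_ke_k<\infty$. Hence $y_k\asymp1$, and $\log b_k\asymp\varphi^k$.

Next we find positive numbers $\xi_k$ with
\begin{equation}\label{eq:xi}
\xi_0=1,\qquad\xi_k=b_k\xi_{k+1}+\xi_{k+n+1},\qquad b_k\le\xi_k/\xi_{k+1}\le b_k+1 .
\end{equation}
Given $N$, set $\xi_N=\dots=\xi_{N+n}=1$ and run the recurrence backwards. The resulting finite sequence is non-increasing, so it satisfies the inequalities in \eqref{eq:xi} for $k<N$. Normalize it so that $\xi_0=1$. As $N\to\infty$, each $\xi_k$ stays in a compact subset of $(0,\infty)$, and a diagonal subsequence gives \eqref{eq:xi}. In particular, $\log(1/\xi_k)\asymp\varphi^k$ for $k\ge1$.

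Let $z=(\xi_1,\dots,\xi_n)$. Let $\ell_0,\dots,\ell_n$ be the standard basis of $\mathbb Z^{n+1}$, and put $\ell_{k+n+1}=\ell_k-b_k\ell_{k+1}$. By induction, $\ell_k\cdot(1,z)=\xi_k$, and the absolute values of the coordinates of $\ell_k$ add up to at most $h_k$. Set
\[
Q_k=\frac1{2\xi_k},\qquad\delta_k=\frac{\xi_k}{h_k}.
\]
Suppose that $1\le q\le Q_k$ and $|z-p/q|<\delta_k$. Then $|\ell_k\cdot(q,p)-q\xi_k|<q\xi_k$, so the integer $\ell_k\cdot(q,p)$ lies strictly between $0$ and $2q\xi_k\le1$. This is impossible. Hence $z$ is irrational and $\psi_z(Q_k)\ge\delta_k$. Moreover,
\[
Q_{k+1}\delta_k\ge\frac{b_k}{2h_k}=\frac{k+1}2 .
\]

Finally, choose a rational point $p_0/q_0$ such that $z'=z+p_0/q_0$ is in the interior of $\mathcal D$. Since $\psi_{z'}(Q/q_0)\ge\psi_z(Q)$, we may replace $z$ by $z'$ and $Q_k$ by $Q_k/q_0$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Suppose that $n=1$ or $C_a=0$, and let $0<\gamma<\infty$.
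\begin{enumerate}
\item[(i)] There are an irrational interior point $z$, a function $g\in C(\mathcal D)$ that is positive except at $z$, and $C_a$-admissible deformations, such that $g(v)\asymp(\log(1/|v-z|))^{-\gamma}$ near $z$ and
\[
\limsup_{m\to\infty}\|T_m^{(g)}\|=1+\varrho_\rho(C_a)^n(\varphi_n^\gamma-1).
\]
\item[(ii)] The same holds at every typical interior point $z$, with $1+1/n$ in place of $\varphi_n$.
\end{enumerate}
In both cases, $T_m^{(g)}f\to f$ uniformly for every $f\in C(\mathcal D)$ with $f(z)=0$.
\end{theorem}

\begin{proof}
\textbf{(i) The extremal zero.}
Take $z,Q_k,\delta_k$ from Lemma~\ref{lem:point}, and let $A=\varphi_n^\gamma$. For $k\ge k_0$, with $k_0$ large,
\[
\log Q_k\le\log(1/\delta_k)\le\log Q_{k+1}-\log A .
\]
Let $S=k\log A$ on $[\log Q_k,\log(1/\delta_k)]$ for $k\ge k_0$. Extend $S$ linearly across the gaps, and by a constant to the left of $\log Q_{k_0}$. The gaps have lengths $\log(Q_{k+1}\delta_k)\to\infty$, so \eqref{eq:S} holds.

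If $k>k_0$ and $Q_{k-1}\le Q\le Q_k$, then
\[
A^{-k}\le G(1/Q)\le A^{-k+1},\qquad G(\psi(Q))\ge G(\delta_k)=A^{-k}.
\]
This proves \eqref{eq:GA}. Since $\log Q\asymp\varphi_n^k$ in this range, it also gives $G(1/Q)\asymp(\log Q)^{-\gamma}$. Lemma~\ref{lem:upper} yields the upper bound, and Theorem~\ref{thm:main} yields the lower bound.

\medskip\noindent\textbf{(ii) A typical zero.}
Take $S(t)=\gamma\log\max\{t,\gamma\}$. Then \eqref{eq:S} holds, $G(r)=(\log(1/r))^{-\gamma}$ for small $r$, and \eqref{eq:GA} holds with $A=(1+1/n)^\gamma$. Apply Lemma~\ref{lem:upper} and Corollary~\ref{cor:typical}.

The last assertion follows from Theorem~\ref{thm:conv}.
\end{proof}

\subsection{Discussion}

Since $(1+1/n)^{n+1}>2+1/n$, we have $\varphi_n<1+1/n$. By Lemma~\ref{lem:typical} and Corollary~\ref{cor:typical}, the zeros at which \eqref{eq:main} can be an equality, with $0<\gamma<\infty$, form a null set. For $n=1$ they are transcendental and not badly approximable. So the golden ratio, although it is the extremal constant, is not an extremal zero.

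Table~\ref{tab} evaluates the two formulas of Theorem~\ref{thm:sharp} for the logistic sigmoid, for which $\varrho_\rho(0)=\frac12\tanh\frac12$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$n$&$\varphi_n$&extremal zero&typical zero\\
\hline
1&1.6180&1.1428&1.2311\\
2&1.3247&1.0173&1.0267\\
3&1.2207&1.0027&1.0041\\
\hline
\end{tabular}
\caption{Least value of $K$ for an irrational interior zero, with $\gamma=1$ and $C_a=0$.}
\label{tab}
\end{table}

\section{Application: Modulated Signals with Vanishing Envelopes}\label{sec:app}

\subsection{Operator Setup}

Let $n=1$ and $\mathcal D=[c,d]$. We assume that $Z$ is finite and nonempty, and that
\begin{equation}\label{eq:setup}
|g(v)|\asymp\operatorname{dist}(v,Z),\qquad\varrho_\rho(x)\asymp e^{-\lambda|x|}
\end{equation}
for some $\lambda>0$. The second condition holds with $\lambda=1$ for the logistic sigmoid, and with $\lambda=2$ for $\rho(v)=(1+\tanh v)/2$. Put
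\[
\zeta(x)=\operatorname{dist}(x,mZ),\qquad\Delta_m=\min_{j\in J_m}\zeta(j).
\]
Then $0<\Delta_m\le1$ for large $m$. We now allow $m\|a_m-\mathrm{Id}\|_\infty$ to grow.

\subsection{Stability Results}

\begin{theorem}\label{thm:repair}
Assume \eqref{eq:setup}. For all large $m$ and all $0\le R\le\sqrt m$,
\[
\inf\big\{\|T_m^{(g)}\|:\ m\|a_m-\mathrm{Id}\|_\infty\le R\big\}\asymp1+\frac{e^{-\lambda R}}{\Delta_m},
\]
where the infimum is over deformations $a_m$. Every deformation in this class gives $\|T_m^{(g)}\|=\mathcal O((1+R)/\Delta_m)$. The constants depend only on $g$, $\mathcal D$ and $\rho$.
\end{theorem}

\begin{proof}
Write $y=ma_m(v)$. By \eqref{eq:weights}, \eqref{eq:norm} and \eqref{eq:setup},
\begin{equation}\label{eq:model}
\|T_m^{(g)}\|\asymp\max_{v\in\mathcal D}\sum_{j\in J_m}e^{-\lambda|y-j|}\frac{\zeta(mv)}{\zeta(j)} .
\end{equation}
The bound $\mathcal O((1+R)/\Delta_m)$ follows from $\zeta(mv)\le\zeta(j)+R+|y-j|$.

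\medskip\noindent\textbf{(i) Lower bound.}
Take $j\in J_m$ and $z\in Z$ with $|j-mz|=\Delta_m$, and $v\in\mathcal D$ with $|v-z|=1/m$. Then $\zeta(mv)=1$ and $|y-j|\le R+2$. This single term of \eqref{eq:model} is at least $e^{-\lambda(R+2)}/\Delta_m$. Also, $\|T_m^{(g)}\|\ge1$.

\medskip\noindent\textbf{(ii) Upper bound.}
Choose $r_0>0$ such that distinct points of $Z\cup\{c,d\}$ are at least $6r_0$ apart. If $z\in Z$ and $t=|v-z|\le2r_0$, set
\[
a_m(v)=v+\frac Rm\operatorname{sgn}(v-z)\min\Big\{1,\ \frac{mt}{\Delta_m},\ 2-\frac t{r_0}\Big\}.
\]
Set $a_m(v)=v$ elsewhere. For large $m$ we have $R\le mr_0/2$. Then $a_m$ is a deformation, and $\zeta(y)\ge\zeta(mv)$ for all $v$. Moreover,
\begin{equation}\label{eq:push}
\zeta(y)\ge R+\tfrac12\zeta(mv)\qquad\text{if }\zeta(mv)\ge\Delta_m .
\end{equation}
Indeed, $\zeta(y)=\zeta(mv)+R$ when $\Delta_m\le\zeta(mv)\le mr_0$, and in the remaining case $\zeta(mv)\ge2R$.

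If $\zeta(j)\ge1/2$, then $\zeta(mv)/\zeta(j)\le\zeta(y)/\zeta(j)\le1+2|y-j|$. These nodes contribute $\mathcal O(1)$ to \eqref{eq:model}. There is at most one other node for each zero. If $\zeta(mv)<\Delta_m$, each of them contributes at most $1$. Otherwise, \eqref{eq:push} and $|y-j|\ge\zeta(y)-1/2$ bound each contribution by
\[
e^{\lambda/2}e^{-\lambda R}\,\frac{\zeta(mv)e^{-\lambda\zeta(mv)/2}}{\Delta_m}=\mathcal O\Big(\frac{e^{-\lambda R}}{\Delta_m}\Big).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:sine}
Let $g(v)=\sin(2\pi\mu v)$ on $[0,2]$, with $\mu>1/4$, and let $\varrho_\rho(x)\asymp e^{-\lambda|x|}$.
\begin{enumerate}
\item[(i)] For any $C_a$-admissible deformations, the operators are stable if and only if $\mu$ is rational.
\item[(ii)] If $\mu$ is irrational and $0\le\kappa<1/\lambda$, then no deformations with $m\|a_m-\mathrm{Id}\|_\infty\le\kappa\log m$ give stable operators.
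\item[(iii)] If $\kappa>1/\lambda$, then some deformations of that size give stable operators, for almost every $\mu$ and for every algebraic $\mu$.
\end{enumerate}
\end{corollary}

\begin{proof}
The zeros are the multiples of $z=1/(2\mu)\in(0,2)$ that lie in $[0,2]$. If $z$ is rational with denominator $q_0$, then $\Delta_m\ge1/q_0$. If $z$ is irrational, Dirichlet's theorem gives $\Delta_m\le1/m$ for infinitely many $m$. If $z$ satisfies \eqref{eq:roth}, apply it with $q=km$, $1\le k\le4\mu$. This gives $1/\Delta_m=\mathcal O(m^{1+\varepsilon})$ for every $\varepsilon>0$. Now use Theorem~\ref{thm:repair} with $R=C_a$ or $R=\kappa\log m$.
\end{proof}

\subsection{Discussion}

For the deformations in Corollary~\ref{cor:sine}, a noise-free signal $gh$ with continuous carrier $h$ is always recovered, by the proof of Theorem~\ref{thm:conv}. Instability appears when the samples are perturbed.

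\begin{itemize}
\item \textbf{Noise amplification.} Suppose that the samples carry independent errors of variance $\sigma^2>0$. The standard deviation of the output at $v$ is at least $\sigma$ times any single term of the sum in \eqref{eq:norm}, and at most $\sigma\|T_m^{(g)}\|$. The lower bound $e^{-\lambda(R+2)}/\Delta_m$ came from one term. So the largest standard deviation is unbounded in the unstable cases of Corollary~\ref{cor:sine}, and bounded in the stable ones.
\item \textbf{Rational frequency.} The envelope used in \cite{Sa} has $\mu=1$. It can be preserved exactly and stably, without an offset, by omitting the at most five samples where it vanishes.
\item \textbf{Irrational frequency.} An arbitrarily small irrational change of frequency destroys this stability. For the hyperbolic tangent sigmoid and almost every frequency, the threshold size of a deformation that restores it is $(\log m)/(2m)$.
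\end{itemize}

\section{Conclusion}

Function-preserving NNOs can be stable without strict positivity of the structure function. If the deformations have size $\mathcal O(1/m)$ and there are finitely many rational zeros, stability forces every irrational interior zero to have finite logarithmic order. We found the exact cost of such a zero in one variable, and in every dimension for undeformed operators. It is governed by the root of $x^{n+1}=x+1$.

For $n\ge2$ and $C_a>0$, the bound \eqref{eq:main} holds, but we have not shown that it is attained. Theorem~\ref{thm:main} also does not cover zeros on the boundary of $\mathcal D$, or structure functions with infinitely many rational zeros.

\end{document}
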